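# The Cost of Diversity in Value-Based RLVR: A Sharp $e^{1/\beta}$ Law for Tabular Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning with verifiable rewards (RLVR) fits a policy and a critic with a squared consistency loss. At KL weight $\beta$, the target of this loss retains every correct reasoning mode. We determine how long gradient training can take to reach that target, for one prompt and a tabular softmax policy on a finite reasoning DAG, initialized at the reference.

For small $\beta$, we construct a tree of size $\mathrm{poly}(1/\beta)$ with two correct responses, one of which carries almost all of the target mass. With high probability, on-policy training gives that response probability at most $\beta$ for $e^{1/\beta}/\eta$ steps. This holds for every batch size and every step size $\eta$ below an absolute constant. With exact gradients, the delay also survives a trust region with any inner-loop budget fixed before the instance is chosen.

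Conversely, on every DAG, on-policy training with one rollout per step, a learned critic and an inverse-polynomial step size has bounded total regret with high probability. The bound is $e^{1/\beta}$ times a polynomial in the size, the inverse reference coverage, $1/\beta$ and the inverse failure probability. The exponent is therefore exact, and it does not grow with the horizon.

## 1 Introduction

RLVR is expected to make a language model more accurate without destroying its variety of solutions. Anonymous (2026), henceforth *the source paper*, studies a joint policy–value loss with a KL penalty of weight $\beta$ to a reference policy and a penalty of weight $\zeta$ to the previous iterate. It argues that the target distribution preserves diversity (its Proposition 4.5) and that the expected on-policy gradient is a reverse-KL gradient toward this target (Proposition 4.4). It also bounds the regret of exact loss minimization, assuming that every iterate covers the optimal policy and that the fitted value is not too low (Theorem 5.2).

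These statements leave open whether gradient training maintains that coverage and delivers that diversity. Existing theory does not settle the question.

On the positive side, the rate of Mei et al. (2020) for entropy-regularized policy gradient depends on the smallest action probability along the run. Labbi et al. (2026) give explicit exponential bounds for stochastic gradients, using a projection step and an initial distribution that charges every state. A reasoning DAG has only one initial state.

On the negative side, Huang et al. (2026) show that exact policy gradient can need $\exp(\Omega(\varepsilon^{-1/2}))$ steps to reach $\varepsilon$-optimal reward, even with KL regularization. At the matching scale $\beta\asymp\varepsilon$, this is $\exp(\Omega(\beta^{-1/2}))$.

We find the exact exponent. All our results concern one prompt, one logit per edge, and plain gradient steps started at the reference.

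- **Training can starve the dominant mode.** For small $\beta$, any batch size and $\eta\le1/1500$, a mode of target mass $1-2\beta$ can keep probability at most $\beta$ for $e^{1/\beta}/\eta$ steps, with high probability. Rewards are binary and average accuracy is almost perfect. Two correct responses suffice, and so does depth two (Theorem 4.4).
- **A trust region with a fixed inner budget does not remove the delay.** With exact gradients and an exact critic, the same delay occurs for every $\zeta$ and every number of inner steps, on a tree whose size is polynomial in these parameters and $1/\beta$ (Theorem 4.5).
- **No DAG is worse, up to polynomial factors.** With one gradient step per batch, a learned critic and an inverse-polynomial step size, total regret is at most $\mathrm{poly}\cdot e^{1/\beta}$ with high probability. One rollout per step suffices. The policy is never projected, and nothing is assumed about the iterates (Theorem 5.1).
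- **The law holds at every value level.** For rewards in $[0,1]$ and fixed $0<r<1$, the same algorithm spends $e^{r/\beta}$ steps at value at most $r$ in the worst case, up to polynomial factors, among instances whose optimum is at least $r+\beta$ (Theorem 5.1 and Corollary 5.2).

## 2 Preliminaries

Fix a prompt. A reasoning DAG has a root $s_0$ from which every node is reachable, $N$ edges, and paths of length at most $H$. Let $\mathcal A(s)$ be the set of edges leaving $s$. A response $y$ is a path from $s_0$ to a terminal node, and that node determines its reward $R(y)\in[0,1]$. The reference policy gives every edge positive probability. We train

$$\pi_\theta(a)=\pi_{\rm ref}(a)\,e^{\theta_a-\Lambda_s},\qquad \Lambda_s=\log\sum_{c\in\mathcal A(s)}\pi_{\rm ref}(c)e^{\theta_c},\qquad a\in\mathcal A(s).$$

Write $\ell_a=\theta_a-\Lambda_s$ for the log-ratio and $S(y)=\nabla_\theta\log\pi_\theta(y)$ for the score. Let $d(\cdot)$ be the probability that $\pi_\theta$ visits a node or edge, and $d(\cdot\mid s)$ the same probability starting from $s$. The *reference coverage* is $\mu=\min_a d_{\rm ref}(a)$.

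The regularized return and objective are

$$G(y)=R(y)-\beta\sum_{a\in y}\ell_a,\qquad J(\pi_\theta)=\mathbb E_{\pi_\theta}G.$$

The maximizer is $\pi^\dagger(y)=\pi_{\rm ref}(y)e^{R(y)/\beta}/Z$, with $1\le Z\le e^{1/\beta}$. It belongs to the policy class, its value is $J^\dagger=\beta\log Z$, and

$$J^\dagger-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\dagger).\tag{2.1}$$

This is the target of the source paper's training objective. Its Section 4 writes $R$ in place of $e^{R}$.

Let $V(s)\le1$ be the expected regularized return from $s$, so that $V(s_0)=J$. For an edge $a$ from $s$ to $s'$, set $Q_a=V(s')$ and $A_a=Q_a-\beta\ell_a-V(s)$.

## 3 Training Algorithms

Put $\lambda=\beta+\zeta$. Given an anchor $\bar\pi$, the source paper's population loss for a policy and a scalar critic $v$ is

$$\mathbb E_{y\sim\bar\pi}\big(v-\widetilde G(y)\big)^2,\qquad \widetilde G(y)=G(y)-\zeta\log\frac{\pi_\theta(y)}{\bar\pi(y)}.$$

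We consider two ways to descend it. Both start at $\theta_0=0$, and $\pi_t$ denotes the policy after $t$ gradient steps.

**One-step training.** The anchor is refreshed after every step, so $\widetilde G=G$ wherever a gradient is taken. Draw $n\ge1$ independent responses from $\pi_t$, put $\Delta_k=G(y_k)-v_t$, and update

$$\theta_{t+1}=\theta_t+\frac\eta n\sum_k\Delta_kS(y_k),\qquad v_{t+1}=\mathrm{clip}_{[-1,1]}\Big(v_t+\frac\eta n\sum_k\Delta_k\Big),\tag{3.1}$$

from any $v_0\in[-1,1]$. These are gradient steps with learning rates $\eta/(2\lambda)$ and $\eta/2$. We allow $n=\infty$, meaning exact expectations. The population loss at step $t$ is $\mathcal L_t=\mathbb E_{\pi_t}(G-v_t)^2$.

**Anchored training.** The anchor is held for $M$ steps, so $\bar\pi=\pi_{M\lfloor t/M\rfloor}$. Gradients are exact and the critic is set to its exact minimizer:

$$\theta_{t+1}=\theta_t+\eta\,\mathbb E_{\bar\pi}\big[(\widetilde G-\mathbb E_{\bar\pi}\widetilde G)\,S\big].\tag{3.2}$$

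The following standard identities describe the mean and the noise of (3.1).

**Lemma 3.1.** *Let $W=\sum_a d(a)A_a^2$. Then $\mathrm{Var}_{\pi_\theta}(G)=W$ and $\partial V(s)/\partial\theta_a=d(a\mid s)A_a$. Before clipping, the step (3.1) has conditional mean $\eta(\nabla J,\,J-v)$ and expected squared norm at most $3H\eta^2\mathcal L$, where $\mathcal L=W+(v-J)^2$. The logits at each node always sum to zero.*

## 4 Reasoning Flow During Training

### 4.1 A Floor on the Reasoning Flow

The target can suppress a single edge by a factor of about $e^{-1/\beta}$. Multiplying such factors along a path would give $e^{-H/\beta}$. We avoid this with a floor that depends on the current value of each node. Assume $\beta\le1/2$, and define

$$B=3+\beta\log(1/\mu),\qquad \sigma=\beta+\beta\log(1/\mu),\qquad u_a=\beta\theta_a-Q_a.$$

**Definition 1** (Safe parameters). *For edges $a,c$ leaving the same node, possibly equal, let $w_{ac}=(u_c-\beta\theta_a-\sigma)_+$. Define*

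$$\Gamma=\sum_s\big(-V(s)\big)_+^2+\sum_s\sum_{a,c\in\mathcal A(s)}w_{ac}^2,\qquad \Psi=\frac1\beta\sum_a(u_a+B)^2+(v-J)^2+4(1-J).$$

*Call $\theta$ safe if $\Gamma\le\beta^2$ and the logits at each node sum to zero.*

At initialization $\Gamma=0$. The next two lemmas show that safety gives a floor and that the mean update does not increase $\Gamma$.

**Lemma 4.1** (Flow floor). *If $\theta$ is safe, then for every node $s$ and $a\in\mathcal A(s)$ we have $V(s)\ge-\beta$, $|\beta\theta_a|\le B-1$, and*

$$\pi_\theta(a)\ge e^{-2}\mu\,\pi_{\rm ref}(a)\,e^{-V(s)/\beta}.$$

**Lemma 4.2** (Drift). *Let a dot denote the derivative in the direction $(\nabla J,\,J-v)$. If $\theta$ is safe and $|v|\le1$, then $\dot\Gamma\le0$ and $\dot\Psi\le-2\mathcal L$.*

Consider the first node $s$ that has an edge with large advantage. The flow into $s$ is at least a constant times $e^{(V(s)-J)/\beta}$ times the reference flow. The floor then contributes $e^{-V(s)/\beta}$, and $V(s)$ cancels. Only one exponential factor remains, whatever the depth.

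**Proposition 4.3** (Loss controls regret). *If $\theta$ is safe, then*

$$W\ge\min\Big\{\beta(J^\dagger-J),\ \frac{\mu^2\beta^2}{e^3H^2}\,e^{-J/\beta}\Big\},\qquad\text{and hence}\qquad J^\dagger-J\le\frac{8H^2Z}{\mu^2\beta}\,W.$$

### 4.2 Starving the Dominant Mode

We now show that training can realize this exponential factor.

**Definition 2** (Shortcut instances). *Fix $r\in(0,1]$ and an integer $L$. The root has two edges. The* short *edge has reference probability $p=\beta^4$ and ends with reward $r$. The* long *edge enters one of two continuations.*

- ***Chain.*** *There are $L$ nodes in sequence. At each one, a* slip *edge with reference probability $\epsilon$ ends with reward $0$, and the other edge continues. Completing the chain earns reward $1$. Here $(1-\epsilon)^L=\beta^3$.*
- ***Fan.*** *One node has $L$ equally likely edges to terminals. Of these, $\lceil\beta^3L\rceil$ have reward $1$ and the rest have reward $0$.*

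*Let $\mathcal M$ be the set of responses that take the long edge and earn reward $1$.*

Both instances are trees. With $r=1$, the chain has exactly two correct responses. For small $\beta$ and $L=\lceil\beta^{-14}\rceil$, both instances have $N\le3\beta^{-14}$ and $\mu\ge\beta^{18}$.

The continuation spreads its errors over many edges, so each of its logits learns slowly. Meanwhile the root moves to the short edge, which cuts off the visits that the continuation needs in order to improve.

**Theorem 4.4** (Mode starvation). *For every $r\in(0,1]$ there is $\beta_0>0$ such that the following holds for $0<\beta\le\beta_0$. Take either instance with $L=\lceil\beta^{-14}\rceil$. Then $\pi^\dagger(\mathcal M)\ge1-2\beta$. Run (3.1) with any $n$ and any $0<\eta\le r/1500$, and put $T=\lfloor e^{r/\beta}/\eta\rfloor$. With probability at least $1-2\beta$,*

$$\pi_t(\mathcal M)\le\beta,\qquad \mathbb E_{\pi_t}R\le r,\qquad J^\dagger-J(\pi_t)\ge\beta\qquad\text{for all }t\le T,$$

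*and $\sum_{t<T}\pi_t(\mathrm{long})\le\beta^{-6}/\eta$. The same holds for any other critic $v_t\in[-1,1]$ chosen before batch $t$ is drawn.*

In the chain, the starved response is correct, and it is the most likely response of both the reference and the target. So the reverse-KL gradient can spend exponential time on a minor mode. The trust-region term does not prevent this.

**Theorem 4.5** (Starvation under a trust region). *Let $\beta$ be below a sufficiently small absolute constant. Let $\zeta\ge0$, $M\ge1$ and $0<\eta\le1/\lambda$. Take the chain with $r=1$ and any*

$$L\ge(1+\zeta)^2(1+\lambda\eta M)\,\beta^{-10}.$$

*Then (3.2) satisfies $\pi_t(\mathcal M)\le\beta$ and $J^\dagger-J(\pi_t)\ge\beta$ for all $t\le e^{1/\beta}/\eta$.*

## 5 Regret Guarantee

The learned critic makes the noise of (3.1) proportional to the loss. By Lemma 4.2, the potential $\Psi$ pays for the loss. The total noise over an infinite run is therefore small, which keeps the parameters safe throughout an exponentially long plateau.

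**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Take any reasoning DAG with rewards in $[0,1]$, and let $0<\beta\le1/2$ and $0<\delta<1$. Run (3.1) with any $n$ and*

$$0<\eta\le\frac{c\,\delta\beta^3}{N^3H^4B^4}.$$

*Put $\mathcal E=4NB^2/(\eta\beta\delta)$. With probability at least $1-\delta$,*

$$\sum_{t=0}^\infty\mathcal L_t\le\mathcal E,\qquad\quad \sum_{t=0}^\infty\big[J^\dagger-J(\pi_t)\big]\le\frac{8H^2\mathcal E}{\mu^2\beta}\,Z\le\frac{8H^2\mathcal E}{\mu^2\beta}\,e^{1/\beta},$$

*and, for every $r\in[0,J^\dagger-\beta]$,*

$$\#\{t:J(\pi_t)\le r\}\le\frac{21H^2\mathcal E}{\mu^2\beta^2}\,e^{r/\beta}.$$

On this event $\pi_t\to\pi^\dagger$. By (2.1) and Pinsker's inequality, every mode is within $\varepsilon$ of its target mass at all but $4H^2\mathcal EZ/(\mu\beta\varepsilon)^2$ steps. Combining the theorem with Theorem 4.4 gives matching bounds.

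**Corollary 5.2** (Sharpness). *There is an absolute constant $C$ with the following property. Fix $r\in(0,1]$, let $\beta$ be sufficiently small, and take either instance of Theorem 4.4. Run (3.1) with any step size allowed by Theorem 5.1 for $\delta=1/4$. With probability at least $1/2$:*

1. *If $r<1$, the number of steps with $J(\pi_t)\le r$ lies between $e^{r/\beta}/\eta$ and $\beta^{-C}e^{r/\beta}/\eta$.*
2. *If $r=1$, the total regret lies between $\beta e^{1/\beta}/\eta$ and $\beta^{-C}e^{1/\beta}/\eta$. Moreover, at least half of the steps $t<T$ satisfy*

$$\mathcal L_t+\pi_t(R=0)\le\beta^{-C}e^{-1/\beta},\qquad \max_y\frac{\pi^\dagger(y)}{\pi_t(y)}\ge\beta^Ce^{1/\beta}.$$

At those steps the loss and the error rate are exponentially small, while the policy misses almost all of the target mass.

This limits how far Theorem 5.2 of the source paper can be extended. Its assumptions force the local coverage coefficient to be at least $\max_y\pi^\dagger(y)/\pi_t(y)$. In our instances this ratio starts at $O(\beta^{-3})$, and gradient training raises it to $e^{1/\beta}/\mathrm{poly}(1/\beta)$. That theorem concerns exact minimization and is not contradicted. For one-step training, however, no bound on total regret can be polynomial in $N$, $1/\mu$, $1/\beta$ and $1/\eta$.

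## 6 Conclusion

For tabular one-step training with a small step size, the worst-case cost of reaching the diversity-preserving target is $e^{1/\beta}$, up to polynomial factors. Those factors are large and we have not optimized them. The size $N$ is itself exponential in $H$ for a full token tree. Our upper bound does not cover anchored training, and neither bound covers shared parameters or adaptive optimizers.

## A Technical Proofs for Section 3

***Proof of Lemma 3.1.*** By the definition of $V$, we have $\sum_{a\in\mathcal A(s)}\pi(a)A_a=0$. Telescoping gives $G(y)-J=\sum_{a\in y}A_a$. This is a sum of martingale differences, so its variance is $W$.

For $a\in\mathcal A(s')$, the score is $S_a(y)=\mathbf 1\{a\in y\}-\pi(a)\mathbf 1\{s'\in y\}$. It is a martingale difference at the step leaving $s'$. Its coordinates at each node sum to zero, so the logits keep a zero sum. Also $\|S\|^2\le2H$.

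Since $\nabla G=-\beta S$ and $\mathbb ES=0$, we have $\nabla J=\mathbb E[(G-v)S]$ for every constant $v$. Take $v=J$. Orthogonality of martingale differences gives $\partial J/\partial\theta_a=d(a)A_a$. The same argument started at $s$ gives the formula for $V(s)$.

For one rollout, the step is $\eta\Delta(S,1)$. It has the stated mean, and its squared norm is at most $3H\eta^2\Delta^2$. Jensen's inequality extends the bound to every $n$. □

## B Technical Proofs for Section 4

At a node $s$, write $\bar u=\sum_{c\in\mathcal A(s)}\pi(c)u_c$. Since $V(s)=\sum_c\pi(c)(Q_c-\beta\ell_c)$,

$$\bar u=\beta\Lambda_s-V(s),\qquad A_a=\bar u-u_a.\tag{B.1}$$

***Proof of Lemma 4.1.*** Each term of $\Gamma$ is at most $\beta^2$. Hence $V(s)\ge-\beta$, and for all $a,c\in\mathcal A(s)$,

$$u_c\le\beta\theta_a+\sigma+\beta.\tag{B.2}$$

Since $Q_c\le1$, this gives $\beta(\theta_c-\theta_a)\le1+\sigma+\beta\le B-1$. The logits sum to zero, so $|\beta\theta_a|\le B-1$.

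Now average (B.2) over $c\sim\pi$ and use (B.1). We get $\beta\ell_a\ge-V(s)-\sigma-\beta$, which is the floor. □

***Proof of Lemma 4.2.*** By Lemma 3.1 and (B.1),

$$\dot\theta_a=d(s)\pi(a)(\bar u-u_a)\quad\text{for }a\in\mathcal A(s),\qquad\qquad \dot V(s)=\sum_a d(a\mid s)\,d(a)A_a^2\ge0.$$

So the first sum in $\Gamma$ has nonpositive derivative, and $\dot u_c\le\beta\dot\theta_c$ for every edge $c$.

Fix $a\in\mathcal A(s)$. Half the derivative of $\sum_cw_{ac}^2$ is

$$\sum_cw_{ac}(\dot u_c-\beta\dot\theta_a)\le\beta d(s)\sum_cw_{ac}\Big[\pi(a)(u_a-\bar u)-\pi(c)(u_c-\bar u)\Big].$$

We show that the right side is nonpositive.

*Case $u_a\le\bar u$.* The first term in each bracket is nonpositive. The second terms sum to $-\mathrm{Cov}_{c\sim\pi}(w_{ac},u_c)$. This is nonpositive because $w_{ac}$ is a nondecreasing function of $u_c$.

*Case $u_a>\bar u$.* Take any $c$ with $w_{ac}>0$. Since $Q_a,Q_c\ge-\beta$,

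$$u_c>\beta\theta_a+\sigma\ge u_a,\qquad \beta\theta_c=u_c+Q_c>\beta\theta_a+\beta\log(1/\mu).$$

As $\pi_{\rm ref}(c)\ge\mu$, the second inequality gives $\pi(c)\ge\pi(a)$. Together with $u_c>u_a>\bar u$, this makes the bracket nonpositive.

Thus $\dot\Gamma\le0$. For $\Psi$, Lemma 4.1 gives $u_a+B\ge0$. Advantages have mean zero at each node, so by (B.1),

$$\frac2\beta\sum_a(u_a+B)\dot u_a\le2\sum_a(u_a+B)\,d(a)A_a=-2W.$$

The remaining terms of $\Psi$ have derivative $-2(v-J)^2-\big(2(v-J)+4\big)\dot J$. This is at most $-2(v-J)^2$, because $v-J\ge-2$ and $\dot J\ge0$. □

***Proof of Proposition 4.3.*** Suppose first that $A_a\le\beta/H$ for every edge. Then $X=(G-J)/\beta$ is at most $1$ and has mean zero. Since $e^x\le1+x+x^2$ for $x\le1$,

$$e^{(J^\dagger-J)/\beta}=\mathbb E_\pi e^X\le1+W/\beta^2.$$

Hence $W\ge\beta(J^\dagger-J)$.

Otherwise, let $s$ be the first node in a topological order that has an edge $a$ with $A_a>\beta/H$. On every path from $s_0$ to $s$,

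$$\beta\sum_c\ell_c=V(s)-J-\sum_cA_c\ge V(s)-J-\beta.$$

Summing over these paths gives $d(s)\ge d_{\rm ref}(s)\,e^{(V(s)-J)/\beta-1}$. Lemma 4.1 then gives

$$d(a)\ge e^{-3}\mu\,d_{\rm ref}(a)\,e^{-J/\beta}\ge e^{-3}\mu^2e^{-J/\beta}.$$

Since $W\ge d(a)\beta^2/H^2$, the first claim follows.

For the second claim, the first case gives $J^\dagger-J\le W/\beta$. In the second case, $x\le e^{x-1}$ gives

$$J^\dagger-J\le\beta Ze^{-J/\beta-1}\le\frac{e^2H^2Z}{\mu^2\beta}W.\qquad\square$$

For the lower bounds, put $\kappa=3\log(1/\beta)$. Write $\alpha=\pi(\mathrm{short})$, $q=1-\alpha$ and $z=\log(\alpha/q)$, so that $z_0=\log(p/(1-p))$. Throughout, $\beta$ is sufficiently small in terms of $r$ alone.

**Lemma B.1.** *Let $L\ge\beta^{-3}$. In either instance, $\pi^\dagger(\mathcal M)\ge1-2\beta$. If every continuation logit lies in $[-1/2,1/2]$, then:*

1. *Given the long edge, the probability of reward $1$ is at most $\beta$.*
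2. *Along any path through the continuation, $\beta\,|\sum_a\ell_a|\le1$.*
3. *Every slip edge and every fan edge has conditional probability at most $3\kappa/L$.*
4. *$\pi(\mathcal M)\le\beta$, $\ \mathbb E_\pi R\le r$, and $J^\dagger-J(\pi)\ge\beta$.*

***Proof of Lemma B.1.*** The target satisfies

$$1-\pi^\dagger(\mathcal M)\le\frac{pe^{1/\beta}+1}{(1-p)\beta^3e^{1/\beta}}\le2\beta.$$

Every continuation edge has $|\ell_a|\le1$, and $\epsilon\le\kappa/L$. This proves (3). It also proves (1) and (2) for the fan, whose success probability is at most $2e\beta^3$.

For the chain, let $o=\epsilon/(1-\epsilon)$, so that $L\log(1+o)=\kappa$. The current slip odds $o_i$ lie in $[o/e,\,eo]$. Bernoulli's inequality gives

$$\kappa/(eL)\le\log(1+o_i)\le e\kappa/L.$$

So the success probability is at most $e^{-\kappa/e}\le\beta$. Each continuing edge has $|\ell_a|\le2\kappa/L$, and a path has at most one slip. Hence $|\sum_a\ell_a|\le2\kappa+1\le1/\beta$.

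The first two parts of (4) follow from (1) and $\beta\le r$. For the third, data processing on the event $\mathcal M$ gives

$$\mathrm{KL}(\pi\|\pi^\dagger)\ge(1-\beta)\log\frac1{2\beta}-\log2\ge1.$$

Now apply (2.1). □

***Proof of Theorem 4.4.*** Let $\tau$ be the first time a continuation logit leaves $[-1/2,1/2]$. We bound the visits to the continuation before $\tau$, and then show that so few visits are unlikely to cause an exit. Write $\mathbb E_t$ for expectation given the history before batch $t$.

*Step 1: bounded residuals.* For $t<\tau$, either root edge has $|\ell_a|\le|z|+\log(2/p)$. By Lemma B.1(2), $|\Delta|\le\beta|z|+4$. The increment of $z$ is the batch average of

$$2\eta\Delta\,\big(\mathbf 1\{\mathrm{short}\}-\alpha\big).$$

We claim that $|z_t|\le5/\beta+2$ for $t\le T\wedge\tau$. While this holds, $|\Delta|\le11$, and each step moves $z$ by at most $22\eta\le1$.

Suppose $|z|\ge5/\beta$. A rollout through the less likely root edge has $\Delta\ge\beta|z|-3>0$, so it moves $z$ toward zero. A rollout through the other edge moves $z$ by at most $22\eta e^{-5/\beta}$. Over $T$ steps these moves total less than $1$. Entering the region overshoots by at most $1$, so the claim follows by induction.

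*Step 2: few visits.* Fix $t<T\wedge\tau$ and put $z_1=z_0+r/\beta-3$. For small $\beta$ we have $z_1\ge r/(2\beta)$. Let $\xi=z_{t+1}-z_t$. Lemma 3.1 and Step 1 give

$$\mathbb E_t\xi=2\eta\alpha q\,g,\qquad \mathbb E_t\xi^2\le484\eta^2\alpha q,\qquad g=r-Q_{\rm long}-\beta(z-z_0).$$

By Lemma B.1(1), $Q_{\rm long}\le\beta$. Hence $g\ge2\beta+\beta(z_1-z)$.

Let $\phi(z)=z-e^{-z}$, so that $\phi'(z)=1/\alpha$ and $\phi''(z)=-e^{-z}=-q/\alpha$. Since $|\xi|\le1$, Taylor's theorem gives

$$\mathbb E_t\phi(z_{t+1})-\phi(z_t)\ge\frac{\mathbb E_t\xi}{\alpha}-\frac{eq}{2\alpha}\mathbb E_t\xi^2\ge2\eta q\,(g-330\eta q).$$

If $z\le z_1/2$, then $330\eta q\le r/4\le\beta(z_1-z)$. If $z>z_1/2$, then $330\eta q\le e^{-z_1/2}\le\beta$. In both cases

$$g-330\eta q\ge\beta-\beta(z-z_1)_+.$$

Also $q\le e^{-z}$, so $q(z-z_1)_+\le e^{-z_1}$. Therefore

$$\mathbb E_t\phi(z_{t+1})-\phi(z_t)\ge2\eta\beta\,(q_t-e^{-z_1}).$$

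Sum over $t<T\wedge\tau$. Using Step 1 and $\eta Te^{-z_1}\le e^3/p$, we obtain

$$\mathbb E\sum_{t<T\wedge\tau}\eta q_t\le\frac{7/\beta+\log(1/p)+1/p}{2\beta}+\frac{e^3}p\le\beta^{-5}.$$

Let $\tau'$ be the first $t$ with $\sum_{j\le t}\eta q_j>\beta^{-6}$. Markov's inequality gives $\mathbb P(\tau'<T\wedge\tau)\le\beta$.

*Step 3: the continuation barely moves.* Put $\nu=T\wedge\tau\wedge\tau'$, so that $\sum_{t<\nu}\eta q_t\le\beta^{-6}$ surely. Fix a continuation edge $a$. For $t<\nu$, Lemma B.1(3) gives

$$\mathbb E_t|S_a|\le2q_t\pi_t(a)\big(1-\pi_t(a)\big)\le6\kappa q_t/L.$$

The absolute increment of $\theta_a$ is therefore at most $11\eta\le1/6$, and its conditional mean is at most $66\kappa\eta q_t/L$.

Let $Y_t$ be the sum of these absolute increments up to time $t\wedge\nu$. By Markov's inequality, from any stopping time the conditional probability that $Y$ gains a further $1/6$ is at most $400\kappa\beta^{-6}/L$. To exceed $1/2$, the process $Y$ must first reach $1/6$. At that time it is at most $1/3$, so it must gain another $1/6$. A union bound over at most $2L$ edges gives

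$$\mathbb P(\tau\le T\wedge\tau')\le2L\Big(\frac{400\kappa\beta^{-6}}L\Big)^2\le\beta.$$

Outside the two exceptional events, $\tau>T$ and $\tau'\ge T$. Lemma B.1(4) and the definition of $\tau'$ give all the conclusions. We used only that $v_t$ lies in $[-1,1]$ and is chosen before batch $t$. □

***Proof of Theorem 4.5.*** Put

$$D=1+\lambda\eta M,\qquad \omega=\beta^2/(1+\zeta),\qquad z^*=z_0+1/\beta.$$

We show by induction that all continuation logits lie in $[-\omega,\omega]$ for $t\le e^{1/\beta}/\eta$. Lemma B.1(4) then proves the theorem. Assume the claim for all steps $j<t$, and use bars for quantities of the anchor at step $j$.

*The root recursion.* When the continuation logits lie in $[-\omega,\omega]$, Lemma B.1(3) bounds the $\ell_1$ norm of the continuation's score by $2+6\kappa\le8\kappa$. By the mean value theorem, the log-ratio of a continuation path to the reference is at most $8\kappa\omega$ in absolute value.

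It follows that the two penalties on the continuation contribute at most $(\beta+2\zeta)8\kappa\omega\le\beta/2$ to $\widetilde G$ in absolute value. The anchor's success probability in the continuation is at most $\beta^3e^{8\kappa\omega}\le\beta/2$. With $h=2\eta\bar\alpha\bar q$, update (3.2) therefore gives

$$z_{j+1}-z_j=h\Big(\mathbb E_{\bar\pi}[\widetilde G\mid\mathrm{short}]-\mathbb E_{\bar\pi}[\widetilde G\mid\mathrm{long}]\Big)=h\big[\beta(x_j-z_j)+\zeta(\bar z-z_j)\big]$$

for some $x_j\in[z^*-1,z^*+1]$. Since $h\lambda\le1/2$, the point $z_{j+1}$ is a convex combination of $z_j$, $\bar z$ and $x_j$. So $z$ stays in $[z_0,z^*+1]$. Moreover, once an anchor exceeds $z^*-2$, all later iterates do.

*Few visits.* Consider $m\le M$ steps taken from an anchor with $\bar z\le z^*-2$. Here $x_j-\bar z\ge1$ and $\bar\alpha\ge p$, so these steps raise $z$ by at least

$$\frac\beta\lambda\big(1-(1-h\lambda)^m\big)\ge\frac{\beta hm}{1+\lambda hm}\ge\frac{2p\beta}D\,m\eta\bar q.$$

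Such anchors form an initial segment of the run, over which $z$ rises by at most $1/\beta+1$. Every later anchor has $\bar q\le e^{2-1/\beta}/p$. Hence

$$\sum_{j<t}\eta\bar q\le\frac{D(1/\beta+1)}{2p\beta}+\frac{e^2}p\le D\beta^{-6}.$$

*Closing the induction.* The range of $\widetilde G$ has length at most

$$1+\beta|z-z_0|+\zeta|z-\bar z|+\beta\le3(1+\zeta)/\beta.$$

For a continuation edge $a$, applying Lemma B.1(3) to both $\pi_j$ and $\bar\pi$ gives $\mathbb E_{\bar\pi}|S_a|\le6\kappa\bar q/L$. Summing (3.2),

$$|\theta_{t,a}|\le\frac{18\kappa(1+\zeta)D\beta^{-7}}L\le\frac{18\kappa\beta^3}{1+\zeta}\le\omega.\qquad\square$$

## C Technical Proofs for Section 5

**Lemma C.1.** *On the convex set $\mathcal D=\{\|\beta\theta\|_\infty\le B,\ |v|\le2\}$, we have $|G|\le3HB$ and $\|\nabla J\|=O(H^{3/2}B)$. The gradients of $\Gamma$ and $\beta\Psi$ are $K$-Lipschitz on $\mathcal D$, with $K=O(N^2H^3B^2)$. All implied constants are absolute.*

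***Proof of Lemma C.1.*** On $\mathcal D$ we have $|\beta\ell_a|\le2B$, which bounds $G$. The matrix $\nabla S$ is block diagonal, with one negated softmax covariance for each visited node. Its operator norm is therefore at most $1$. From

$$\nabla J=\mathbb E[GS],\qquad \nabla^2J=\mathbb E\big[(G-\beta)SS^\top+G\,\nabla S\big]$$

we obtain $|J|=O(HB)$, $\|\nabla J\|=O(H^{3/2}B)$ and $\|\nabla^2J\|=O(H^2B)$. The same bounds hold for every $V(s)$.

Apart from the term $4\beta(1-J)$, both $\Gamma$ and $\beta\Psi$ are sums of $O(N^2)$ terms $f^2$ or $f_+^2$ with coefficients at most $1$, where $f$ obeys these three bounds. The gradient of each such term has Lipschitz constant at most

$$2\sup\|\nabla f\|^2+2\sup|f|\,\sup\|\nabla^2f\|=O(H^3B^2).\qquad\square$$

***Proof of Theorem 5.1.*** Let $\tau$ be the first time with $\Gamma>\beta^2$. For $t<\tau$, the parameter $\theta_t$ is safe, so $\|\beta\theta_t\|_\infty\le B-1$ and $J(\pi_t)\ge-1/2$.

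By Lemma C.1, the unclipped step has norm $O(\eta H^{3/2}B)$. For small $c$, it stays in $\mathcal D$ and changes $J$ by at most $1/2$. Thus $J(\pi_{t+1})\in[-1,1]$, and clipping the critic cannot increase $\Psi$.

Taylor's inequality, with Lemmas 3.1, 4.2 and C.1, now gives for $t<\tau$

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-2\eta\mathcal L_t+\frac{2HK\eta^2}\beta\mathcal L_t\le\Psi_t-\eta\mathcal L_t,\qquad\quad \mathbb E_t\Gamma_{t+1}\le\Gamma_t+2HK\eta^2\mathcal L_t.$$

We have $\Psi\ge0$ and $\Psi_0\le NB^2/\beta+8\le2NB^2/\beta$. Summing the first inequality yields

$$\mathbb E\sum_{t<\tau}\eta\mathcal L_t\le2NB^2/\beta.\tag{C.1}$$

Since $\Gamma_0=0$, summing the second gives, for every $t$,

$$\beta^2\,\mathbb P(\tau\le t)\le\mathbb E\,\Gamma_{t\wedge\tau}\le4HK\eta NB^2/\beta.$$

For small $c$, this implies $\mathbb P(\tau<\infty)\le\delta/2$. By (C.1) and Markov's inequality, $\sum_{t<\tau}\mathcal L_t\le\mathcal E$ except with probability $\delta/2$.

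So with probability at least $1-\delta$, every iterate is safe and $\sum_tW_t\le\sum_t\mathcal L_t\le\mathcal E$. Summing the second inequality of Proposition 4.3 gives the regret bound.

Finally, suppose $J(\pi_t)\le r$ with $0\le r\le J^\dagger-\beta$. Both terms in the minimum of Proposition 4.3 are then at least $\mu^2\beta^2e^{-r/\beta}/(21H^2)$. Dividing $\mathcal E$ by this quantity bounds the number of such steps. □

***Proof of Corollary 5.2.*** For small $\beta$, the allowed step sizes are below $r/1500$. The events of Theorems 4.4 and 5.1 hold together with probability at least $3/4-2\beta\ge1/2$. The quantities $N$, $H$, $B$, $1/\mu$ and $\eta\mathcal E$ are all bounded by fixed powers of $1/\beta$.

The lower bounds follow from the $T+1\ge e^{r/\beta}/\eta$ iterates covered by Theorem 4.4, using $J\le\mathbb ER$ for part 1. The upper bounds follow from Theorem 5.1. Its level bound applies in part 1 because

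$$J^\dagger\ge1+\beta\log\big((1-p)\beta^3\big)\ge r+\beta$$

for small $\beta$.

For $r=1$, we have $\sum_{t<T}(\mathcal L_t+q_t)\le\mathcal E+\beta^{-6}/\eta$. At least half of these terms are at most twice their average, and hence at most $\mathrm{poly}(1/\beta)\,e^{-1/\beta}$. It remains to note that $\pi_t(R=0)\le q_t$ and

$$\max_y\frac{\pi^\dagger(y)}{\pi_t(y)}\ge\frac{\pi^\dagger(\mathcal M)}{\pi_t(\mathcal M)}\ge\frac1{2q_t}.\qquad\square$$

## D Additional Works

### D.1 Softmax Policy Gradient

Li et al. (2021) prove exponential lower bounds for unregularized softmax policy gradient in discounted MDPs. The closest lower bound to ours is that of Huang et al. (2026), who identify coverage collapse under a fixed reference. Their example is a one-step bandit with constant initial coverage. Ours needs depth at least two and has inverse-polynomial coverage, so it does not subsume theirs. It adds the exact exponent, sampled gradients, and a failure that accuracy does not reveal.

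Huang et al. also prove that reference resets preserve coverage for softmax linear policies when the inner problems are solved well enough. Theorem 4.5 is consistent with this, since its policy is autoregressive and its chain length grows with the inner budget.

Several of our tools have precedents:

- Monotone improvement at every state is used by Agarwal et al. (2021).
- The potential $\phi$ follows the approach of bounding bandit regret through a function of the logits (Baudry et al., 2025; Lattimore, 2026).
- Gradient noise that vanishes with the loss is the interpolation property used by Vaswani et al. (2019).

To our knowledge, the barrier $\Gamma$ and the resulting value-dependent floor are new.

### D.2 Consistency Losses and GFlowNets

The source paper's loss is closely related to Trust-PCL (Nachum et al., 2017) and trajectory balance (Malkin et al., 2022a). The link between its on-policy gradient and reverse KL appears in Malkin et al. (2022b). Hu et al. (2026) prove $O(T^{-1/2})$ convergence rates for stochastic GFlowNet training under smoothness and geometric conditions. Theorem 5.1 derives the geometric condition it needs from the training dynamics, with the optimal exponential dependence on $1/\beta$.

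### D.3 Diversity in RLVR

Loss of diversity has been attributed to the target distribution itself (GX-Chen et al., 2025), to a misspecified policy class (Dymetman, 2026), and to the weak on-policy signal received by rare modes (Sinha et al., 2026; d'Aliberti et al., 2026). Our examples use the last mechanism. Their target is exactly representable and favors the starved mode, so the delay comes from optimization alone.
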